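# The Largest Prudent Demand Response: A Square-Root-Log Law under Quadratic Action Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xu found that a risk-neutral consumer with a superquadratic state cost buys energy ahead of a right-skewed price event, and described this response as proportional to skewness. We determine how large the response can be. Let the action cost be $ap^2/2$ and the state costs be convex. Let prices be independent, with variance at most $\sigma^2$ and third absolute central moment at most $s\sigma^3$, and let $H$ be the discounted length of the horizon. As $\min\{s,H\}\to\infty$, the largest change in the current action caused by price uncertainty is

$$\frac{\sigma}{a}\Big(\sqrt{\tfrac12\ln\min\{s,H\}}+o(1)\Big).$$

The lower bound is an explicit sequence of growing two-point price spikes facing a fixed log-barrier cost. The upper bound $(\sigma/a)\sqrt{\tfrac12\ln H}$ holds at every horizon and under any dependence between prices. With zero-mean prices, even state costs and zero initial state, the sharp constant $\tfrac12$ becomes $\tfrac14$. A response proportional to skewness can occur if prices are dependent or if the action has a hard limit.

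## 1 Introduction

A battery or a building exposed to real-time prices may store energy before a possible price spike. An operator who predicts demand from expected prices will miss these purchases. To schedule supply for them, the operator needs to know their size.

Chen and Xu [1] explain such purchases without assuming risk aversion. In their multi-stage model, quadratic costs make the current action depend only on expected prices. Their Theorem 2 states that a superquadratic state cost with a quadratic action cost produces extra purchases before a right-skewed two-point event, and that a higher spike produces more. They call this behavior prudent, and summarize it as a response proportional to skewness.

That theorem gives a direction but no rate. It also compares distributions whose variance and skewness rise together, and it treats a single event. This leaves a quantitative question: *at a given price variance, how much precautionary demand can skewness and a long horizon produce?* We answer it with bounds that match asymptotically, including the constant.

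### 1.1 Summary of contributions and implications

We keep the quadratic action cost of [1] and allow arbitrary convex state costs. Our contributions are:

- **Constructing unbounded responses at fixed variance.** Independent two-point prices and the log-barrier cost used in [1] produce a response of $(\sigma/a)(\sqrt{\tfrac12\ln\min\{s,H\}}-o(1))$.
- **Proving that the construction is asymptotically optimal.** The upper bound in $H$ needs only bounded variance. The upper bound in $s$ needs independent prices and is uniform in the horizon.
- **Showing where proportional responses arise.** Dependent prices, or a hard limit on charging, permit a response linear in skewness.

The results have three implications:

- **For system operators:** with a quadratic action cost, the error of a mean-price forecast of current demand can be bounded without knowing the consumer's state costs.
- **For policymakers:** with independent prices as well, the worst case is linear in volatility and grows very slowly with spike height.
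- **For researchers:** under these assumptions, the monotonicity in [1] cannot be strengthened to a proportional law at fixed variance.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 give the upper and lower bounds, Section 6 illustrates them, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Background and literature review

### 2.1 Prudence and storage behavior

Certainty equivalence for quadratic costs goes back to Simon [2] and Theil [3]. Kimball [4] measures the precautionary motive through the third derivative of utility. Carroll, Holm and Kimball [5] show that a constraint can create this motive even when utility is quadratic. Our examples use that mechanism, together with the multiplier conditions familiar from storage control [6].

Besides [1], the closest work on electricity is that of Qin, Lestas and Xu [7]. For storage with linear costs and power limits, they show that bids can be unbounded when price variance is unbounded. For bounded prices they give a bound that, without discounting, tends to the price cap as the horizon grows. We hold the variance fixed and study a quadratic action cost.

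### 2.2 Sensitivity of multi-stage decisions

Lin et al. [8] bound the effect of future data on an optimal trajectory when state costs are strongly convex. Their constants diverge as the curvature vanishes. The extension to constraints in [9] requires small perturbations and conditions on the active constraints. Stability of optimal values under changes of the stochastic model is studied in [10, 11]. Theorem 1 below bounds the first action, for perturbations of any size, with constants independent of the state costs.

Two further ideas are borrowed. Each of our spikes approximates Scarf's extremal two-point distribution [12]. The comparison function in Appendix B follows the supersolution method of queueing theory [13]. We know of no earlier square-root-log law for the precautionary response.

## 3 Model and Preliminaries

Information is described by a filtration $(\mathcal F_t)_{t=1}^T$ with $\mathcal F_1$ trivial, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. The price $\lambda_t$ is square-integrable and $\mathcal F_t$-measurable. Given $x_0$, $a>0$ and $0<A\le1$, the consumer solves

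$$\min_p\ \mathbb E\sum_{t=1}^T\Big[\lambda_tp_t+\frac a2p_t^2+C_t(x_t)\Big],\qquad x_t=Ax_{t-1}+p_t, \tag{1}$$

over adapted square-integrable actions. Each $C_t:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with $C_t(0)=0$. This is the model of [1] with quadratic action cost and zero terminal value, extended to hard state limits and dependent prices. The objective is proper, lower semicontinuous and strongly convex, so the optimal policy exists and is unique.

**Definition 1.** *Precautionary response and effective horizon.* Let $p$ solve (1), and let $\bar p$ solve (1) with each $\lambda_t$ replaced by $\mathbb E\lambda_t$. Set

$$\Delta=p_1-\bar p_1,\qquad H=1+A+\dots+A^{T-1}.$$

Thus $H=T$ when $A=1$, and $H\le\min\{T,1/(1-A)\}$ otherwise.

**Definition 2.** *Independent prices and centered instances.* Prices are independent if each $\lambda_t$ is independent of $\mathcal F_{t-1}$. An instance is centered if $x_0=0$, every $C_t$ is even, and every $\lambda_t$ has mean zero.

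In a centered instance, independent symmetric prices give $\Delta=0$. This class therefore isolates the effect of price asymmetry.

**Definition 3.** *Spike distribution and barrier cost.* For $\pi\ge1$, the distribution $P_\pi$ takes the value $\pi$ with probability $1/(1+\pi^2)$ and the value $-1/\pi$ otherwise. The log-barrier cost with parameters $\alpha,B_t>0$ is

$$C_t(x)=-\alpha\ln(1-x^2/B_t^2)\quad\text{for }|x|<B_t, \tag{2}$$

and $+\infty$ elsewhere.

The cost (2) is even and superquadratic, meaning $C_t'''(x)>0$ for $0<x<B_t$. The distribution $P_\pi$ has mean $0$, variance $1$ and skewness $\pi-1/\pi$. Its third absolute moment lies between $\pi-1/\pi$ and $\pi$. For the two-point prices of [1], the normalized third absolute moment thus differs from the skewness by at most one.

## 4 Upper bounds for convex demand models

We first compare the current actions under two price processes.

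**Theorem 1.** *Sensitivity to future prices.* Let $p,p'$ solve (1) for prices $\lambda,\lambda'$ on the same filtration, with $\lambda_1=\lambda_1'$ and all other data equal. Put $\nu_t=\sum_{j=0}^{t-1}A^{-2j}$. Then

$$a^2(p_1-p_1')^2\le\sum_{t=2}^T\frac{\mathbb E(\lambda_t-\lambda_t')^2}{\nu_t+\nu_{t-1}},\qquad\text{and}\qquad\sum_{t=2}^T\frac1{\nu_t+\nu_{t-1}}\le\frac12\ln H.$$

*Sketch of the proof.* Moving the two optimal states toward each other cannot raise the sum of their state costs. This gives one inequality per stage in which $C_t$ no longer appears. After weighting stage $t$ by $1/\nu_t$, the inequalities telescope. Appendix A gives the details.

For $A=1$ the weight of stage $t$ is $1/(2t-1)$.

**Corollary 1.** *Horizon bound.* If $\operatorname{Var}\lambda_t\le\sigma^2$ for all $t$, then, under any dependence between prices,

$$|\Delta|\le\frac\sigma a\sqrt{\tfrac12\ln H}.$$

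For centered instances, $\tfrac12$ can be replaced by $\tfrac14$.

The corollary extends the certainty equivalence of [1, Theorem 1] in approximate form to every convex state cost. For independent prices, a third-moment bound removes the dependence on the horizon.

**Theorem 2.** *Skewness bound.* Suppose prices are independent and, for some $s\ge1$ and all $t$,

$$\operatorname{Var}\lambda_t\le\sigma^2,\qquad\mathbb E|\lambda_t-\mathbb E\lambda_t|^3\le s\sigma^3. \tag{3}$$

Then, for every $T$ and $A$,

$$|\Delta|\le\frac\sigma a\sqrt{\tfrac12\ln s+4}.$$

For centered instances, $\tfrac12$ can be replaced by $\tfrac14$.

*Sketch of the proof.* In normalized units, a consumer who already holds an extra stock $d>0$ places an extra value of at most $1+12s/d$ on the next unit. This lets us stop the sum in Theorem 1 after $O(s)$ stages. Appendix B gives the details.

Given the variance bound, (3) also holds whenever $|\lambda_t-\mathbb E\lambda_t|\le s\sigma$. So $s$ may be read as a limit on spike height.

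## 5 Extremal prudent demand models

Both upper bounds are asymptotically attained with the price distributions and state costs used in [1].

**Theorem 3.** *Escalating spikes.* Let $k\in\{1,2\}$ and $b\ge2$, and suppose

$$\min\{s,H\}\ge25\,b^4e^{2k(b^2+4)}. \tag{4}$$

There is an instance with $x_0=0$, $\lambda_1=0$, state costs (2), and independent prices with nonnegative means, for which

$$\Delta>b\,\sigma/a.$$

Every price is deterministic, or equals its mean plus $\sigma$ times a $P_\pi$ variable with $\pi\le s$. For $k=1$ the state cost is the same at every stage. For $k=2$ the instance is centered and $B_t$ depends on $t$.

*Sketch of the proof.* Take $k=1$ and $A=a=\sigma=1$. Suppose the consumer holds $X$ units above its lower limit. A possible spike of height $\pi$ adds about $(\pi-X)/\pi^2$ to the marginal value of energy. The best choice is $\pi=2X$, which adds $1/(4X)$.

The marginal value $U$ is also roughly the rate at which the consumer accumulates stock. If each spike is twice the current stock, then $X'\approx U$ and $U'\approx-1/(4X)$. Hence $U^2+\frac12\ln X$ is nearly constant. Since $U$ ends at zero, its initial square is about half the logarithm of the final stock. Appendix C proves a discrete version.

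**Corollary 2.** *The square-root-log law.* Fix $T$, $A$ and $s$, and put $N=\min\{s,H\}$. Let $R_1$ be the supremum of $a|\Delta|/\sigma$ over instances of (1) with independent prices satisfying (3). Let $R_2$ be the same supremum over centered instances. For $N\ge3$ and $k\in\{1,2\}$,

$$\frac{\ln N}{2k}-\frac{\ln\ln N}{k}-9\ \le\ R_k^2\ \le\ \frac{\ln N}{2k}+4.$$

In particular, as $N\to\infty$,

$$R_1=\sqrt{\tfrac12\ln N}+o(1),\qquad R_2=\tfrac12\sqrt{\ln N}+o(1).$$

*Proof.* The upper bound combines Corollary 1 and Theorem 2. For the lower bound, put $\beta=\frac{\ln N}{2k}-\frac{\ln\ln N}{k}-5$. If $\beta<4$, the claimed bound is negative. Otherwise take $b=\sqrt\beta$. Since $b^2\le\ln N/(2k)$,

$$25b^4e^{2k(b^2+4)}\le\frac{25e^{-2k}}{4k^2}N<N.$$

Theorem 3 then gives $R_k^2\ge\beta$. ∎

Dependence between prices leaves the growth in the horizon unchanged, but it changes the growth in skewness.

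**Theorem 4.** *Persistent events.* If $\operatorname{Var}\lambda_t\le\sigma^2$ and $|\lambda_t-\mathbb E\lambda_t|\le s\sigma$ for all $t$, then under any dependence

$$|\Delta|\le\frac\sigma a\min\Big\{s,\sqrt{\tfrac12\ln H}\Big\}.$$

Conversely, let $A=1$, let $m\ge3$ be an integer, and let $\pi=\sqrt{m-1}$ and $T\ge5^m$. There is an instance with a fixed cost (2) and

$$\Delta>\frac{\pi\sigma}{2a}.$$

In it, every uncertain price equals its mean plus $\sigma$ times a $P_\pi$ variable, and the consumer observes only current and past prices.

The proof is in Appendix D. For $A=1$ and large $s$ and $T$, the worst case under these assumptions therefore has order $\min\{s,\sqrt{\ln T}\}$. A proportional response is possible, but requires a horizon exponential in $s^2$.

**Remark 1.** *The quadratic action cost matters.* Take $A=a=1$, $x_0=\lambda_1=0$ and $T=m+1$, with $m\ge2$. Let later prices be independent with distribution $P_\pi$, where $\pi=\sqrt{m-1}$. Impose $x_t\ge0$, and add the charging limit $p_t\le0$ for $t\ge2$. Then $\bar p_1=0$.

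A spike occurs with probability at least $1/2$, and no sale exceeds $p_1$. Suppose $p_1<\pi/3$. Buying slightly more and selling it at the first spike changes the cost at a rate of at most $p_1-(\pi-p_1)/2<0$, contradicting optimality. Hence $\Delta\ge\pi/3$. Neither logarithmic bound extends to all strongly convex action costs.

## 6 Case Study

### 6.1 A single event

Let $T=2$, $A=a=\sigma=1$ and $x_0=\lambda_1=0$. Impose $|x_t|\le1$ and take $\lambda_2=1+\xi$ with $\xi\sim P_\pi$. Then $\bar p_1=0$, and the first-order condition is $p_1=\mathbb E(\xi-p_1)_+$. This gives

$$\Delta=\frac{\pi}{2+\pi^2}.$$

The response peaks at $\pi=\sqrt2$ and tends to zero as skewness grows, because a high spike of fixed variance is rare. Theorem 3 obtains growth by adding many such small effects at different heights.

### 6.2 Practical horizons

The table evaluates the bounds on $a|\Delta|/\sigma$ from Corollary 1, rounded up.

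| Setting | All instances | Centered instances |
|---|---|---|
| $A=1$, $T=24$ | 1.27 | 0.90 |
| $A=1$, $T=288$ | 1.69 | 1.19 |
| $A=1$, $T=8760$ | 2.14 | 1.51 |
| $A=0.9$, any $T$ | 1.08 | 0.76 |

The unit $\sigma/a$ is the response of a consumer with no state cost to a current price change of one standard deviation. A full year of hourly uncertainty moves the current action by at most 2.14 such units.

## 7 Discussion and Conclusion

With a quadratic action cost and independent prices of bounded variance, precautionary demand can be arbitrarily large. Its worst case grows as the square root of the logarithm of absolute skewness or effective horizon, whichever is smaller. Two-point prices and log-barrier costs already attain this growth, so richer convex state costs cannot improve even the constant.

The upper bounds apply at every horizon, whereas the matching construction is asymptotic. Condition (4) requires $N$ above $10^9$, and the capacity in the example grows with $b$. We have not determined the exact worst case at short horizons, or whether the $\ln\ln N$ term in Corollary 2 is necessary.

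## Appendix A. Proof of Theorem 1 and Corollary 1

*Overview of the proof.* Lemma 1 eliminates the state costs, and Lemma 2 sums the resulting inequalities.

In all appendices we take $a=1$, by dividing the objective by $a$. Write $u_t=\lambda_t+p_t$ for the marginal cost of a purchase, with $u_{T+1}=0$. For the two solutions in Theorem 1, put

$$\xi_t=\lambda_t-\lambda_t',\quad d_t=x_t-x_t',\quad e_t=u_t-u_t',\quad w_t=A\,\mathbb E_te_{t+1}.$$

Then $d_0=\xi_1=w_T=0$, $d_1=e_1=p_1-p_1'$, and

$$d_t=Ad_{t-1}+e_t-\xi_t. \tag{5}$$

**Lemma 1.** *Exchange inequality.* For every $t$, $d_t(e_t-w_t)\le0$ almost surely.

*Proof.* Fix $S\in\mathcal F_t$ and $\varepsilon\in(0,1)$. Replace $x_t$ by $x_t-\varepsilon1_Sd_t$ and $x_t'$ by $x_t'+\varepsilon1_Sd_t$, keeping all other states fixed. Both policies remain adapted. By convexity, the sum of their state costs does not increase.

The action $p_t$ changes by $-\varepsilon1_Sd_t$. If $t<T$, the action $p_{t+1}$ changes by $A\varepsilon1_Sd_t$. The primed actions change by the opposite amounts. The sum of the two objectives therefore changes by at most

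$$-\varepsilon\,\mathbb E[1_Sd_t(e_t-w_t)]+O(\varepsilon^2).$$

Optimality makes the change nonnegative. Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $S$ is arbitrary, the claim follows. ∎

**Lemma 2.** *Weighted sum.* Put $z_t=d_t/\nu_t$. For $1\le r\le T$,

$$d_1^2\le\sum_{t=2}^r\frac{\mathbb E\xi_t^2}{\nu_t+\nu_{t-1}}+\mathbb E[2z_rw_r-z_r^2]. \tag{6}$$

*Proof.* Set $z_0=\nu_0=0$ and $D_t=z_t-Az_{t-1}$. Divide Lemma 1 by $\nu_t$, take expectations and sum over $t\le r$. Since $\mathbb E[z_tw_t]=A\,\mathbb E[z_te_{t+1}]$, this gives

$$\sum_{t=1}^r\mathbb E[D_te_t]\le\mathbb E[z_rw_r]. \tag{7}$$

By (5) and $\nu_t-\nu_{t-1}=A^{-2(t-1)}$,

$$e_t=\xi_t+\tfrac12(\nu_t+\nu_{t-1})D_t+\tfrac12A^{-2(t-1)}(z_t+Az_{t-1}).$$

Multiplying by $2D_t$ gives

$$2D_te_t=\big[2\xi_tD_t+(\nu_t+\nu_{t-1})D_t^2\big]+A^{-2(t-1)}z_t^2-A^{-2(t-2)}z_{t-1}^2.$$

The bracket equals $d_1^2$ for $t=1$ and is at least $-\xi_t^2/(\nu_t+\nu_{t-1})$ for $t\ge2$. The other terms sum to $A^{-2(r-1)}z_r^2\ge z_r^2$. Substituting in (7) proves (6). ∎

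*Proof of Theorem 1.* The first inequality follows from (6) with $r=T$, because $w_T=0$.

For the second, let $H_t=\sum_{j=0}^{t-1}A^j$. For $t\ge2$, the arithmetic-geometric mean inequality and $A\le1$ give

$$\nu_t+\nu_{t-1}=1+\sum_{j=1}^{t-1}(A^{-2j}+A^{-2j+2})\ge1+2\sum_{j=1}^{t-1}A^{-j}=\frac{H_t+H_{t-1}}{H_t-H_{t-1}}.$$

Since $(v-1)/(v+1)\le\frac12\ln v$ for $v\ge1$,

$$\sum_{t=2}^r\frac1{\nu_t+\nu_{t-1}}\le\frac12\sum_{t=2}^r\ln\frac{H_t}{H_{t-1}}=\frac12\ln H_r\le\frac12\ln r. \tag{8}$$

Take $r=T$. ∎

*Proof of Corollary 1.* For the general bound, take $\lambda_t'=\mathbb E\lambda_t$.

For a centered instance, $\bar p=0$, so $\Delta=p_1$. Work on the product of the probability space with itself, with filtration $\mathcal F_t\otimes\mathcal F_t$. Compare the prices $\lambda_t(\omega)$ and $\lambda_t'=-\lambda_t(\omega')$.

The policy $p(\omega)$ remains optimal for the first process. Indeed, averaging any policy over $\omega'$ preserves adaptedness and, by Jensen's inequality, does not increase its cost. Since $x_0=0$ and the costs are even, $-p(\omega')$ is optimal for the second process. Thus $d_1=2\Delta$ and $\mathbb E\xi_t^2\le2\sigma^2$. Theorem 1 gives $4\Delta^2\le\sigma^2\ln H$. ∎

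## Appendix B. Proof of Theorem 2

*Overview of the proof.* We bound the last term of (6) by backward induction, and then choose $r$ proportional to $s$.

**Lemma 3.** *Value of extra stock.* Suppose (5) and Lemma 1 hold. Suppose each $\xi_t$ is independent of $\mathcal F_{t-1}$, with $\mathbb E\xi_t=0$, $\mathbb E\xi_t^2\le1$ and $\mathbb E|\xi_t|^3\le s$, where $s\ge1$. Then

$$d_tw_t\le|d_t|+12s.$$

*Proof.* Put $K=12s$ and

$$\Phi(v)=\begin{cases}2\sqrt K-v,&v\le\sqrt K,\\K/v,&v\ge\sqrt K.\end{cases}$$

This function is convex, decreasing, continuously differentiable and 1-Lipschitz, and $\Phi(v)\ge\max\{0,-v\}$. For $v>0$, the product $v\Phi(v)$ is nondecreasing and at most $K$.

*Step 1.* We show that, for $\xi=\xi_t$ and $y\ge1$,

$$\mathbb E\Phi(y-\xi)\le\Phi(y-1). \tag{9}$$

Let $Y=\max\{y,\sqrt K\}$, so that $\Phi'(y)=-K/Y^2$. Let $\rho=\Phi(y-\xi)-\Phi(y)+\xi\Phi'(y)$. There are three cases.

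- If $y<\sqrt K$, then $\rho\le K\xi^2/Y^3$, because $\Phi'$ is $(2/\sqrt K)$-Lipschitz.
- If $y\ge\sqrt K$ and $\xi\le y/2$, then $\Phi(y-\xi)\le K/(y-\xi)$. Hence $\rho\le K\xi^2/(y^2(y-\xi))\le2K\xi^2/Y^3$.
- If $y\ge\sqrt K$ and $\xi>y/2$, then $\rho\le\xi\le4|\xi|^3/Y^2$.

Therefore

$$\mathbb E\rho\le\frac K{Y^2}\Big(\frac2{\sqrt{12}}+\frac13\Big)\le-\Phi'(y).$$

Using $\mathbb E\xi=0$ and then convexity, we get $\mathbb E\Phi(y-\xi)\le\Phi(y)-\Phi'(y)\le\Phi(y-1)$.

*Step 2.* We prove by backward induction that

$$w_t\le1+\Phi(d_t)\quad\text{on }\{d_t>0\}. \tag{10}$$

This holds at $T$. Assume it holds at $t+1$. On $\{d_t>0\}$, put $y=Ad_t+1$. We claim that $e_{t+1}\le1+\Phi(y-\xi_{t+1})$.

- If $e_{t+1}\le1$, the claim follows from $\Phi\ge0$.
- If $d_{t+1}\le0$, then (5) gives $e_{t+1}\le1-(y-\xi_{t+1})$, and the claim follows from $\Phi(v)\ge-v$.
- Otherwise $d_{t+1}>0$ and $d_{t+1}\ge y-\xi_{t+1}$. Lemma 1 and the induction hypothesis give $e_{t+1}\le w_{t+1}\le1+\Phi(d_{t+1})$. The claim follows because $\Phi$ decreases.

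By (9), $w_t\le A+A\Phi(Ad_t)\le1+\Phi(d_t)$, where the last step uses the monotonicity of $v\Phi(v)$. This proves (10).

Multiplying (10) by $d_t$ proves the lemma on $\{d_t>0\}$. Applying the same argument to $(-d,-e,-\xi)$ covers $\{d_t<0\}$. ∎

*Proof of Theorem 2.* First assume the hypotheses of Lemma 3, and put $r=\lceil48s\rceil\le49s$. If $r\le T$, then $\nu_r\ge r$ gives

$$2z_rw_r-z_r^2\le2|z_r|-z_r^2+24s/r\le3/2.$$

By (6) and (8),

$$d_1^2\le\tfrac12\ln(49s)+\tfrac32\le\tfrac12\ln s+\tfrac72. \tag{11}$$

If $r>T$, then (11) follows directly from Theorem 1.

Equation (5) and Lemma 1 are unchanged when $(d,e,\xi)$ is multiplied by a constant. For the general bound, take $\lambda'=\mathbb E\lambda$, divide by $\sigma$ and apply (11).

For a centered instance, use the pair from the proof of Corollary 1 and divide by $\sqrt2\,\sigma$. By Minkowski's inequality, the third absolute moment is then at most $2\sqrt2\,s$. Thus

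$$2\Delta^2/\sigma^2\le\tfrac12\ln(2\sqrt2\,s)+\tfrac72,$$

which implies $\Delta^2/\sigma^2\le\frac14\ln s+4$. ∎

## Appendix C. Proof of Theorem 3

*Overview of the proof.* We define a reference path and set the spike heights from it. Under hard state limits, a first action of at most $b$ forces a negative marginal cost at the last event, which contradicts optimality. We then pass to barrier costs. By scaling prices and limits, we may take $\sigma=1$.

**Lemma 4.** *Hard limits and barriers.* Consider a finite scenario tree with $x_0=0$. Let $p^0$ be optimal when the state costs are replaced by the constraints $|x_t|\le B_t$.

1. At any node where $x_t<B_t$, this solution satisfies $u_t\ge A\,\mathbb E_tu_{t+1}$.
2. The optimal policy $p^\alpha$ for the costs (2) converges to $p^0$ as $\alpha\to0$.

*Proof.* For part 1, raise $x_t$ at that node and keep all other states fixed. The derivative of the cost is the node's probability times $u_t-A\,\mathbb E_tu_{t+1}$. It must be nonnegative.

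For part 2, let $J$ be the objective without state costs. For $\varepsilon\in(0,1)$, the policy $(1-\varepsilon)p^0$ stays strictly inside the limits, so its barrier cost tends to zero with $\alpha$. Barrier costs are nonnegative, so

$$\limsup_{\alpha\to0}J(p^\alpha)\le J((1-\varepsilon)p^0).$$

Let $\varepsilon\to0$. Since $p^\alpha$ obeys the hard limits, strong convexity gives

$$\tfrac12\mathbb E\sum_t(p^\alpha_t-p^0_t)^2\le J(p^\alpha)-J(p^0)\to0.\qquad∎$$

Part 2 applies to both the random prices and their means. It therefore suffices to prove $\Delta>b$ under hard limits.

Put $\eta=1/b$, $\kappa=(1-\eta^2)/(4k)$ and $M=3be^{2k(b^2+4)}$. Start from $U_1=b$ and $X_1=b+\eta$. As long as $U_{t-1}\ge0$, define

$$X_t=X_{t-1}+U_{t-1}+\eta,\qquad U_t=U_{t-1}-\kappa/X_t. \tag{12}$$

**Lemma 5.** *Length of the reference path.* There is a first index $n$ with $U_n<0$. It satisfies $X_n\le M$ and $n\le bM$.

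*Proof.* If $t\ge2$ and $U_t\ge0$, then

$$(U_{t-1}+\eta)^2-(U_t+\eta)^2\ge\frac{2\kappa(U_t+\eta)}{X_t}=2\kappa\frac{X_{t+1}-X_t}{X_t}\ge2\kappa\ln\frac{X_{t+1}}{X_t}.$$

Summing gives

$$2\kappa\ln(X_{t+1}/X_2)\le(b+\eta)^2-\eta^2=b^2+2.$$

For $b\ge2$ we have $X_2=2b+2\eta\le3b$ and $(b^2+2)/(1-b^{-2})\le b^2+4$. So every $X_t$ that is defined is at most $M$. Since also $X_t\ge t\eta$, the recursion stops at some $n\le bM$. ∎

*Proof of Theorem 3.* Condition (4) implies $\min\{s,H\}\ge4kb^3M+1$. Also $T\ge H$ and $H(1-A)\le1$. Hence

$$n\le T,\qquad2kM\le s,\qquad\frac1A-1\le\frac1{H-1}\le\frac1{4kb^3M}. \tag{13}$$

*The instance.* For $2\le t\le n$, let $\xi_t$ be independent with distribution $P_{\pi_t}$, where $\pi_t=2kX_t$. Then $2b\le\pi_t\le s$. Put $\xi_t=0$ at all other stages. The prices are $\lambda_t=\mu_t+\xi_t$, with means and limits as follows.

- For $k=1$, take $B_t=B=X_n$ at every stage. Take $\mu_2=B$, $\mu_t=(1-A)B$ for $3\le t\le n$, and $\mu_t=0$ otherwise.
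- For $k=2$, take $B_t=X_{\min\{t,n\}}$ and $\mu_t=0$.

Under mean prices, $\bar p_t=-\mu_t$ minimizes each stage cost. It is feasible and hence optimal, so $\bar p_1=0$. For $k=1$, its states satisfy $\bar x_t=-B$ for $2\le t\le n$. For $k=2$, they are all zero.

Let $y_t=x_t-\bar x_t$, where $x$ is optimal for the random prices. In both cases,

$$y_t=Ay_{t-1}+u_t-\xi_t,\qquad y_t\ge-(k-1)X_t\quad(2\le t\le n). \tag{14}$$

Moreover, for $t\le n$, the inequality $y_t<X_t$ implies $x_t<B_t$.

*The comparison.* Suppose $p_1\le b$. We show that, along the path with no spike,

$$u_t\le U_t,\qquad y_t<X_t\qquad(1\le t\le n). \tag{15}$$

This holds at $t=1$, since $y_1=u_1=p_1$. Assume it holds at $t-1$. Write $\pi=\pi_t$ and $q=1/(1+\pi^2)$. Let $u_t^+$ be the marginal cost if the first spike occurs at $t$, and let $u_t$ denote its value on the path with no spike. By (14) and $Ay_{t-1}<X_{t-1}$,

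$$u_t^+\ge\pi-(k-1)X_t-X_{t-1}.$$

By (12), $X_{t-1}+U_t\le X_t-\eta\le X_t-1/\pi$. Therefore

$$q(u_t^+-U_t)\ge q\Big(\pi+\frac1\pi-kX_t\Big)\ge\frac1\pi-\frac{kX_t}{\pi^2}=\frac1{4kX_t}. \tag{16}$$

Lemma 4 at stage $t-1$ gives $(1-q)u_t+qu_t^+\le U_{t-1}/A$. Subtract $U_t$, and use $U_{t-1}\le b$, (13) and $X_t\le M$:

$$(1-q)(u_t-U_t)+q(u_t^+-U_t)\le\Big(\frac1A-1\Big)b+\frac\kappa{X_t}\le\frac1{4kX_t}.$$

Together with (16), this yields $u_t\le U_t$. Then

$$y_t=Ay_{t-1}+u_t+1/\pi<X_{t-1}+U_{t-1}+\eta=X_t,$$

which completes the proof of (15).

*The contradiction.* After stage $n$ all prices are zero. Taking no action is then feasible and optimal, so $u_{n+1}=0$. By (15), the upper limit is inactive at stage $n$ on the path with no spike. Lemma 4 gives $u_n\ge0$ there, whereas (15) gives $u_n\le U_n<0$. Hence $\Delta=p_1>b$. ∎

## Appendix D. Proof of Theorem 4

*Overview of the proof.* A maximum principle gives the upper bound. For the lower bound, one long event drains the stock, whenever it occurs. Take $\sigma=1$ and $\lambda'=\mathbb E\lambda$.

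*Upper bound.* We claim that

$$e_t\le s\quad\text{on }\{d_t>0\}. \tag{17}$$

At $t=T$ this follows from Lemma 1. Assume (17) at $t+1$, and let $d_t>0$. If $d_{t+1}>0$, then $e_{t+1}\le s$ by induction. Otherwise (5) gives $e_{t+1}\le\xi_{t+1}\le s$. Lemma 1 now gives $e_t\le w_t\le s$.

Since $d_1=e_1=\Delta$, we get $\Delta\le s$. Changing signs gives $\Delta\ge-s$. Corollary 1 supplies the other term of the minimum.

*Lower bound.* Define blocks $I_j=\{5^{j-1}+1,\dots,5^j\}$ for $j=1,\dots,m$, and choose $L$ uniformly from $\{1,\dots,m\}$. Let $\xi_t=\pi$ on $I_L$, $\xi_t=-1/\pi$ on the other blocks, and $\xi_t=0$ elsewhere. Since $m=1+\pi^2$, each uncertain $\xi_t$ has distribution $P_\pi$.

Take $x_0=0$ and limits $|x_t|\le B=2\pi T$. Put $\lambda_2=B+\xi_2$, and $\lambda_t=\xi_t$ for $t\ne2$. Use the filtration generated by the prices. The mean-price solution has $\bar x_1=0$, $\bar x_t=-B$ for $t\ge2$, and zero marginal costs. Thus $e_t=u_t$, and $d_t\ge0$ for $t\ge2$.

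By (5), (17) with $s=\pi$, and $\pi^2\ge2$,

$$d_t\le t(\pi+1/\pi)\le\tfrac32\pi t.$$

The upper limit is therefore never active, and Lemma 4 shows that $u$ is a supermartingale. On $\{L=j\}$, summing (5) over the block gives

$$\frac1{|I_j|}\sum_{t\in I_j}u_t=\pi+\frac{d_{5^j}-d_{5^{j-1}}}{4\cdot5^{j-1}}\ge\frac58\pi.$$

Let $\tau$ be the first stage of $I_L$. It is a stopping time, and $\{L=j\}$ is known at stage $5^{j-1}+1$. Optional stopping and the supermartingale property give

$$\Delta=u_1\ge\mathbb Eu_\tau\ge\sum_{j=1}^m\mathbb E\Big[1_{\{L=j\}}\frac1{|I_j|}\sum_{t\in I_j}u_t\Big]\ge\frac58\pi.$$

By Lemma 4, replacing the hard limits by the cost (2) with small enough $\alpha$ leaves $\Delta>\pi/2$. ∎
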